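# Near-global variance minimization in ergodic Markov decision processes with vector rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the steady state variance in a finite ergodic Markov decision process (MDP) with $d$-dimensional rewards, where variance means the trace of the covariance matrix. For $d=1$, the policy iteration of Xia (2016) seeks a local optimum and gives no bound on its quality. We give an algorithm that, in every dimension, stops at a local optimum whose variance is at most $1+\varepsilon$ times the global minimum. For fixed $\varepsilon$, the factor $1+\varepsilon$ is reached in polynomial time. For the last stage, which secures exact local optimality, we prove finite termination only. If there are $m$ state-action pairs and $d\le D\ln m$, the degree of the polynomial is $O(1+D\ln(1+1/(D\varepsilon)))$, and it is $O(1/\varepsilon)$ in any dimension. Under the exponential time hypothesis, this degree is optimal up to an absolute constant factor for every $D$ and $\varepsilon$. When the rewards are standard unit vectors, the optimal degree is $1/(4\varepsilon)+O(1)$ under the strong exponential time hypothesis.

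**Keywords:** Markov decision process; Variance criterion; Vector rewards; Policy iteration; Approximation scheme

## 1. Introduction

The steady state variance measures how evenly a controlled stochastic system performs over time. Many systems have several outputs to keep steady, such as the power injections at the buses of a grid or the quality indices of a plant. The natural criterion is then the sum of the variances of the outputs. It cannot be minimized one output at a time, because a single policy drives all of them.

The literature on this criterion concentrates on scalar rewards. Filar, Kallenberg, and Lee (1989) formulate the variance-penalized problem as a nonlinear program in the state-action frequencies. Sobel (1994) and Huang and Kallenberg (1994) treat mean–variance tradeoffs by parametric linear programming. Xia (2016) replaces the unknown mean by a constant, obtaining a standard MDP for a *pseudo variance*, and derives a policy iteration. His main result, Theorem 5, asserts convergence to a local optimum. Xia and Ma (2023) find the global optimum by searching the real line for the best constant, with a worst-case bound proportional to the number of deterministic policies. Brázdil, Chatterjee, Forejt, and Kučera (2017) give additive approximations.

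Related methods exist outside MDP theory. Katoh (1992) gives an approximation scheme for combinatorial problems with a scalar variance objective. The method of Vavasis (1992) for nonconvex quadratic programs applies to vector rewards, but its cost is exponential in $d$ and its error is relative to the range of the objective. Dimension-free methods rest on approximating a mean by a short average (Pisier, 1981; Inaba, Katoh, & Imai, 1994). Shenmaier (2012) uses this kind of idea for minimum-variance subsets, and Barman (2018) uses it for additive approximation of bilinear programs.

In this paper, we strengthen Theorem 5 of Xia (2016) in two ways. The rewards may have any dimension, and the local optimum returned is within a factor $1+\varepsilon$ of the global one. We also correct the stopping rule, since ties can halt the original algorithm at a policy that is not a local minimum. We then determine the computational price of the factor $1+\varepsilon$. Let $m$ be the number of state-action pairs, $N$ the input length, and

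$$\kappa(D,\varepsilon):=1+D\ln\Big(1+\frac1{D\varepsilon}\Big),\qquad \kappa(\infty,\varepsilon):=1+\frac1\varepsilon. \tag{1}$$

Table 1 summarizes the results. ETH and SETH denote the exponential time hypothesis and its strong form, $c>0$ is an absolute constant, and $\delta>0$ is arbitrary.

**Table 1.** Cost of the factor $1+\varepsilon$ in finite ergodic MDPs.

| Rewards | Standard MDPs solved | Running time ruled out |
|---|---|---|
| any dimension | $m+m^{\lceil1/\varepsilon\rceil}$ | $O(N^{\lfloor1/(4\varepsilon)\rfloor-\delta})$, $\varepsilon\le1/8$ (SETH) |
| $d\le D\ln m$ | $m+m^{7\kappa}$ | $O(N^{c\kappa})$, $\kappa$ large (ETH) |
| fixed $d$ | $m+m(289/\varepsilon)^{d/2}$ | $O((N/\varepsilon)^{cd})$, $d$ large (ETH) |
| standard unit vectors | $O_\varepsilon(m^{1/(4\varepsilon)+3})$ | as in the first row |

The upper bounds combine Xia's pseudo variance with sampling and volume arguments known from the covering of convex hulls (Carl, 1985). The main difficulty is to show that no other algorithm does essentially better. We let the MDP run a short interactive proof of satisfiability, viewing it as a game against nature (Papadimitriou, 1985). The test adapts a protocol of Aaronson and Wigderson (2009). Such protocols were used for hardness of approximation by Abboud, Rubinstein, and Williams (2017) and by Karthik, Laekhanukit, and Manurangsi (2019). We spread the assignment over reward blocks with an interleaved Reed–Solomon code, a device also used by Ames, Hazay, Ishai, and Venkitasubramaniam (2017). A false claim then creates variance in more than half of the blocks, which is what makes the bounds match. We know of no earlier matching bounds for this problem.

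Section 2 states the problem. Section 3 develops the algorithm and the lower bounds. Section 4 works out an example, and Section 5 concludes.

## 2. Problem formulation

Consider an MDP with a finite state space, finite action sets, and $m\ge2$ state-action pairs. Action $a$ in state $i$ yields the reward $r(i,a)\in\mathbb Q^d$ and leads to state $j$ with rational probability $p^a(i,j)$. The input lists the nonzero probabilities and the nonzero reward coordinates, and its length in bits is $N$. Coordinates that vanish in all rewards are discarded. We call the rewards *categorical* if each is a standard unit vector. Their variance is then the Gini impurity of the long-run distribution of categories.

Let $\Psi$ be the set of deterministic stationary policies. As in Xia (2016), we assume that the chain is ergodic under every $\mathcal L\in\Psi$. A randomized stationary policy $\theta$ chooses $a$ in state $i$ with probability $\theta_{i,a}$. Its stationary distribution $\pi^\theta$ is unique and continuous in $\theta$. With the frequencies $x^\theta(i,a):=\pi^\theta(i)\theta_{i,a}$, its mean and variance are

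$$\eta^\theta:=\sum_{i,a}x^\theta(i,a)\,r(i,a),\qquad \eta_\sigma^\theta:=\sum_{i,a}x^\theta(i,a)\,\|r(i,a)-\eta^\theta\|^2, \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm. Let $v^*:=\min_\theta\eta^\theta_\sigma$, and let $\eta^*$ be the mean of a fixed minimizer. For rational $\varepsilon\in(0,1]$, a policy $\mathcal L\in\Psi$ is *$(1+\varepsilon)$-optimal* if $\eta^{\mathcal L}_\sigma\le(1+\varepsilon)v^*$.

**Definition 1.** A policy is a *local optimum* if it has a neighborhood in the space of randomized stationary policies in which no policy has smaller variance.

This implies local optimality in the sense of Xia (2016), who considers only mixtures with one other deterministic policy.

We use the following standard facts (Puterman, 1994, Chapter 8). The vectors $x^\theta$ form the polytope

$$\mathcal X=\Big\{x\ge0:\ \sum_{i,a}x(i,a)=1,\ \ \sum_a x(j,a)=\sum_{i,a}x(i,a)p^a(i,j)\ \ \forall j\Big\},$$

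and its vertices are the frequencies of the policies in $\Psi$. Hence an optimal deterministic policy for any given rational cost can be found in polynomial time by linear programming. Also, a policy improvement step applied to a nonoptimal policy strictly lowers the average cost.

The lower bounds concern deterministic algorithms and use two hypotheses (Impagliazzo & Paturi, 2001).

- **ETH:** there is $s_0>0$ such that 3-SAT on $n$ variables cannot be decided in time $O(2^{s_0n})$.
- **SETH:** for every $\delta>0$ there is $q$ such that $q$-SAT cannot be decided in time $O(2^{(1-\delta)n})$.

We also use the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001). For all $q$ and $\gamma>0$ there is $C$ such that a $q$-CNF formula on $n$ variables can be rewritten, in time $2^{\gamma n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\gamma n}$ $q$-CNF formulas with at most $Cn$ clauses each. It therefore suffices to treat formulas with at most $Cn$ clauses, provided the exponent obtained does not depend on $C$.

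## 3. Analysis and optimization

We first reduce the problem to locating $\eta^*$ approximately, and build a small set of candidates for it. This gives the algorithm. We then prove the matching lower bounds.

### 3.1. Pseudo variance and local optimality

For $\lambda\in\mathbb R^d$, let $\mathcal M(\lambda)$ be the standard MDP with cost $\|r(i,a)-\lambda\|^2$. Its average cost under $\theta$ is the pseudo variance $\eta^\theta_{\sigma,\lambda}$. Let $\mathcal L_\lambda\in\Psi$ be any optimal policy of $\mathcal M(\lambda)$. The next lemma is the vector form of Lemma 1 of Xia (2016).

**Lemma 1.** *For all $\theta$ and $\lambda$,*

$$\eta^\theta_{\sigma,\lambda}=\eta^\theta_\sigma+\|\eta^\theta-\lambda\|^2. \tag{3}$$

*Consequently,*

$$\eta_\sigma^{\mathcal L_\lambda}\le v^*+\|\eta^*-\lambda\|^2. \tag{4}$$

**Proof.** Expand the square of $r-\lambda=(r-\eta^\theta)+(\eta^\theta-\lambda)$. The cross term has mean zero, which gives (3). Thus the variance of $\mathcal L_\lambda$ is at most its pseudo variance. This is at most the pseudo variance of the fixed minimizer, which is the right side of (4). □

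Taking $\lambda=\eta^*$ shows that $v^*$ is attained in $\Psi$. The algorithm of Xia (2016) stops as soon as $\mathcal L$ is optimal for $\mathcal M(\eta^{\mathcal L})$. We add one more condition.

**Lemma 2.** *Let $\mathcal L\in\Psi$ and $\lambda=\eta^{\mathcal L}$. Suppose that $\mathcal L$ is optimal for $\mathcal M(\lambda)$ and that every optimal deterministic policy of $\mathcal M(\lambda)$ has mean $\lambda$. Then $\mathcal L$ is a local optimum.*

**Proof.** Choose $\gamma>0$ such that every policy in $\Psi$ that is not optimal for $\mathcal M(\lambda)$ has pseudo variance at least $\eta^{\mathcal L}_\sigma+\gamma$. Let $R_0>0$ bound the distance between any two rewards. Write $x^\theta$ as a convex combination of vertices of $\mathcal X$, and let $w$ be the total weight of the nonoptimal ones. Then

$$\|\eta^\theta-\lambda\|\le wR_0,\qquad \eta^\theta_{\sigma,\lambda}\ge\eta_\sigma^{\mathcal L}+\gamma w.$$

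By (3),

$$\eta^\theta_\sigma-\eta^{\mathcal L}_\sigma\ge\|\eta^\theta-\lambda\|\,\big(\gamma/R_0-\|\eta^\theta-\lambda\|\big).$$

Since $\eta^\theta$ is continuous in $\theta$, the right side is nonnegative near $\mathcal L$. □

**Remark 1.** The added condition is needed even for $d=1$. Take two states with all transition probabilities equal to $1/2$. State 1 pays 0, and state 2 offers the rewards 2 and 0. The policy choosing 2 has mean 1, so the two actions tie and the algorithm of Xia (2016) stops. Yet choosing 0 with probability $\delta$ gives variance $1-\delta^2<1$. Theorem 5 of that paper thus requires a treatment of ties. Xia and Ma (2023) observe the related fact that a fixed point at a breakpoint need not locally minimize the optimal value of $\mathcal M(\lambda)$.

### 3.2. Candidate pseudo means

Let $Y_k$ be the set of averages of $k$ reward vectors, with repetitions allowed. Then $|Y_k|\le m^k$. The following argument is Maurey's (Pisier, 1981; see also Inaba et al., 1994).

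**Lemma 3.** *Some $y\in Y_k$ satisfies $\|y-\eta^*\|^2\le v^*/k$.*

**Proof.** Draw $k$ rewards independently according to the frequencies of the minimizer. Their average has expected squared distance $v^*/k$ from $\eta^*$. □

Let $\hat v$ be the least variance among the policies $\mathcal L_\lambda$ with $\lambda\in Y_1$. Lemmas 1 and 3 give

$$v^*\le\hat v\le2v^*. \tag{5}$$

Suppose $\hat v>0$. If $k\varepsilon\ge1$, set $\Lambda_k:=Y_k$. If $k\varepsilon<1$, let $h$ be the power of two with $\varepsilon\hat v/(2d)<h^2\le2\varepsilon\hat v/d$, and set

$$\Lambda_k:=\big\{y+hz:\ y\in Y_k,\ z\in\mathbb Z^d,\ \|z\|_1\le2d/\sqrt{k\varepsilon}\big\}. \tag{6}$$

**Lemma 4.** *Some $\lambda\in\Lambda_k$ satisfies $\|\lambda-\eta^*\|^2\le\varepsilon v^*$. If $k\varepsilon<1$, then $|\Lambda_k|\le m^k(17/\sqrt{k\varepsilon})^d$.*

**Proof.** The case $k\varepsilon\ge1$ is Lemma 3. Otherwise take $y$ from Lemma 3, and let $z$ be an integer vector nearest to $(\eta^*-y)/h$. By (5),

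$$\|y+hz-\eta^*\|^2\le dh^2/4\le\varepsilon\hat v/2\le\varepsilon v^*.$$

Moreover,

$$\|z\|_1\le\frac{\sqrt d\,\|\eta^*-y\|}{h}+\frac d2\le d\sqrt{\frac2{k\varepsilon}}+\frac d2\le\frac{2d}{\sqrt{k\varepsilon}},$$

so $y+hz\in\Lambda_k$. For an integer $M\ge0$, the number of integer vectors with $\|z\|_1\le M$ is at most $2^d\binom{M+d}{d}\le(2e(1+M/d))^d$. Here $1+M/d\le3/\sqrt{k\varepsilon}$, and $6e<17$. □

### 3.3. Iterative optimization algorithm

**Algorithm 1** (*Policy iteration with a near-global start*). The parameters are $\varepsilon$ and an integer $k\ge1$.

1. **Scale estimate.** Solve $\mathcal M(\lambda)$ for all $\lambda\in Y_1$ and compute $\hat v$. If $\hat v=0$, return a policy attaining it.
2. **Search.** Solve $\mathcal M(\lambda)$ for all $\lambda\in\Lambda_k$. Let $\mathcal L$ be a policy of least variance among those found.
3. **Improvement.** Set $\lambda=\eta^{\mathcal L}$. If $\mathcal L$ is not optimal for $\mathcal M(\lambda)$, apply one policy improvement step of $\mathcal M(\lambda)$ to $\mathcal L$ and repeat Step 3.
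4. **Stopping rule.** Minimize and maximize each coordinate of the mean over the face of $\mathcal X$ that is optimal for $\mathcal M(\lambda)$. If one of these $2d$ linear programs returns a vertex whose mean differs from $\lambda$, replace $\mathcal L$ by its policy and go to Step 3. Otherwise return $\mathcal L$.

For $d=1$, Step 3 is the algorithm of Xia (2016).

**Theorem 1.** *Consider a finite ergodic MDP with rewards in $\mathbb Q^d$.*

*(a) For every $k$, Algorithm 1 stops after finitely many steps. Its output is a local optimum and is $(1+\varepsilon)$-optimal.*

*(b) The policy is already $(1+\varepsilon)$-optimal after Step 2. The number of standard MDPs solved in Steps 1 and 2 is at most*

- *$m+m^{\lceil1/\varepsilon\rceil}$ if $k=\lceil1/\varepsilon\rceil$;*
- *$m+m(289/\varepsilon)^{d/2}$ if $k=1$;*
- *$m+m^{7\kappa(D,\varepsilon)}$ if $d\le D\ln m$ with $D\in(0,\infty]$, and $k=\min\{\lceil D\rceil,\lceil1/\varepsilon\rceil\}$.*

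**Proof.** If $\hat v=0$, the output is a global optimum. Otherwise Lemma 4 and (4) show that Step 2 gives a $(1+\varepsilon)$-optimal policy.

With $\lambda=\eta^{\mathcal L}$, the variance of $\mathcal L$ equals its pseudo variance. A replacement in Step 3 strictly lowers the pseudo variance. A replacement in Step 4 keeps the pseudo variance and moves the mean away from $\lambda$. In both cases (3) shows that the variance strictly decreases. Since $\Psi$ is finite, the algorithm stops, and then the hypotheses of Lemma 2 hold. This proves (a).

The first two counts in (b) follow from $|Y_k|\le m^k$ and Lemma 4. The third follows from the first when $D=\infty$. For finite $D$, put $x=1/(D\varepsilon)$. Since $\ln(1+x)\ge\min\{1,x\}\ln2$, we have

$$k\le1+\min\{D,1/\varepsilon\}\le2\kappa.$$

This suffices if $k\varepsilon\ge1$. If $k\varepsilon<1$, then $k=\lceil D\rceil\ge D$ and $x>1$, so

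$$\log_m\big(17/\sqrt{k\varepsilon}\big)^d\le D\big(\ln17+\tfrac12\ln x\big)\le5D\ln(1+x)\le5\kappa.$$

Hence $|\Lambda_k|\le m^{7\kappa}$. □

The candidates can be listed lexicographically. Their bit lengths are polynomial in $N$, $k$ and the length of $\varepsilon$. For fixed $D$ and $\varepsilon$, Steps 1 and 2 therefore take time $O(N^{C_0\kappa(D,\varepsilon)})$ with an absolute constant $C_0$. We claim no polynomial bound for Steps 3 and 4.

For categorical rewards, the leading term of the exponent can be divided by four.

**Theorem 2.** *For categorical rewards, a $(1+\varepsilon)$-optimal policy can be found by solving $O_\varepsilon(m^{1/(4\varepsilon)+3})$ standard MDPs.*

**Proof.** Run Step 1 and suppose $\hat v>0$. Now $\eta^*$ is a probability vector with at most $m$ entries, $v^*=1-\|\eta^*\|^2$, and $\hat v\le1$. Order the entries as $p_1\ge p_2\ge\cdots$ and put $t=1-p_1$. Since $\|\eta^*\|^2\le p_1$, we have $t\le v^*$.

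Let $s=\lfloor1/(4\varepsilon)\rfloor+2$. Keep the $s+1$ largest entries, or all entries if there are fewer, and set the others to zero. The squared error is at most

$$p_{s+1}(t-sp_{s+1})\le\frac{t^2}{4s}\le\frac{v^*}{4s}.$$

The numbers $1-p_1,p_2,\dots,p_{s+1}$ lie in $[0,\hat v]$. Round them down to multiples of $\hat v/(3s^2)$. This affects only the retained coordinates and adds a squared error of at most

$$\frac{(s+1)\hat v^2}{9s^4}\le\frac{2(s+1)v^*}{9s^4}\le\frac{v^*}{4s(s-1)}.$$

The total is at most $v^*/(4(s-1))\le\varepsilon v^*$. There are at most $(m(3s^2+1))^{s+1}$ vectors of this form. Use them in Step 2 and apply (4). □

### 3.4. A reduction from satisfiability

Fix integers $k\ge2$, $q$ and $C$. Let $\varphi$ be a $q$-CNF formula with $n$ variables and at most $Cn$ clauses. In this subsection, asymptotic notation refers to $n\to\infty$ and is uniform over formulas and policies.

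**The test.** By repeating literals and clauses, assume that there are exactly $t^2$ clauses with exactly $q$ literals each, where $t=O(\sqrt n)$. Let $\mathbb F$ be a field of characteristic two with $n\le|\mathbb F|<2n$, and fix $I\subset\mathbb F$ with $|I|=t$. Index the clauses by $(\alpha,y)\in I\times\{0,\dots,t-1\}$.

For an assignment $w\in\mathbb F_2^n$, let $f^w_{y,l}$ be the polynomial over $\mathbb F$ of degree less than $t$ whose value at $\alpha\in I$ is 1 if literal $l$ of clause $(\alpha,y)$ is false under $w$, and 0 otherwise. By Lagrange interpolation, the map $w\mapsto f^w_{y,l}(\xi)$ is $\mathbb F_2$-affine for each $\xi\in\mathbb F$. For $\rho\in\mathbb F$, define

$$P^w_\rho(X):=\sum_{y=0}^{t-1}\rho^y\prod_{l=1}^qf^w_{y,l}(X). \tag{7}$$

Call a polynomial $Q$ *admissible* if it has degree less than $qt$ and vanishes on $I$. Say that $w$ *passes* $(\rho,Q,\xi)$ if $P^w_\rho(\xi)=Q(\xi)$.

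**Lemma 5.** *If $w$ satisfies $\varphi$, then every $P_\rho^w$ is admissible. If $w$ does not satisfy $\varphi$, then for any admissible polynomials $(Q_\rho)_{\rho\in\mathbb F}$ and independent uniform $\rho,\xi\in\mathbb F$, the probability that $w$ passes $(\rho,Q_\rho,\xi)$ is at most $(q+1)t/|\mathbb F|$.*

**Proof.** For $\alpha\in I$, the value $P^w_\rho(\alpha)$ is the sum of $\rho^y$ over the violated clauses $(\alpha,y)$. This proves the first claim. If some clause $(\alpha,y)$ is violated, the sum is a nonzero polynomial in $\rho$ of degree less than $t$. Except with probability at most $t/|\mathbb F|$, we then have $P^w_\rho(\alpha)\ne0=Q_\rho(\alpha)$. In that case $P^w_\rho$ and $Q_\rho$ agree at fewer than $qt$ points. □

**The code.** Let $\mathbb B$ be a fixed field of characteristic two containing distinct elements $\beta_1,\dots,\beta_{2k}$. We may assume, by adding $O(1)$ dummy variables at the outset, that $k\log_2|\mathbb B|$ divides $n$. Identify $\mathbb F_2^n$ linearly with $\Sigma^k$, where $\Sigma$ is a $\mathbb B$-vector space with $2^{n/k}$ elements, called *labels*. For $w=(w_1,\dots,w_k)$, define

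$$E_j(w):=\sum_{i=1}^k\beta_j^{\,i-1}w_i\in\Sigma,\qquad j=1,\dots,2k. \tag{8}$$

For every set $J$ of $k$ indices, the map $w\mapsto(E_j(w))_{j\in J}$ is a bijection. Its inverse is given by an inverse Vandermonde matrix over $\mathbb B$.

For $\xi\in\mathbb F$, let $Z_\xi\subset\Sigma^k$ be the common kernel of the linear parts of the $qt$ maps $w\mapsto f^w_{y,l}(\xi)$. Its index is at most $|\mathbb F|^{qt}$. Let $U_\xi$ consist of the labels $u$ such that $(0,\dots,\beta u,\dots,0)\in Z_\xi$ for every $\beta\in\mathbb B$ and each of the $k$ positions. Then $U_\xi$ is a $\mathbb B$-subspace, $U_\xi^k\subset Z_\xi$, and

$$|\Sigma/U_\xi|\le|\mathbb F|^{qtk|\mathbb B|}=2^{o(n)}. \tag{9}$$

Whether $w$ passes $(\rho,Q,\xi)$ depends only on the coset $w+U_\xi^k$, so we may speak of a passing coset.

**The decision process.** Starting from a root state, one cycle has the following moves. All chance moves are uniform and independent.

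1. Chance picks $\rho\in\mathbb F$.
2. The controller picks an admissible $Q$.
3. Chance picks $\xi\in\mathbb F$.
4. The controller picks a coset $W$ of $U^k_\xi$.
5. Chance picks $j\in\{1,\dots,2k\}$.
6. If $W$ passes $(\rho,Q,\xi)$, the controller picks $u\in E_j(W)$. Otherwise chance picks $u\in\Sigma$. The process enters the *output state* $(j,u)$.

Each state other than an output state records the history of the current cycle. Each choice of the controller is made through a balanced binary tree. Thus every state can be given two actions, which are identical where there is no choice. An output state is reached within $O(n)$ steps. By (9), there are $2^{o(n)}$ histories before move 6. The numbers of states and of nonzero transitions are therefore $2^{n/k+o(n)}$.

A deterministic policy defines a random vector $\boldsymbol u=(u_1,\dots,u_{2k})$, where $u_j$ is the label that follows moves 1–4 if move 5 picks $j$. When $W$ fails, we take the $u_j$ independent and uniform. The output is distributed as $(j,u_j)$, with $j$ uniform and independent of $\boldsymbol u$.

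**Lemma 6.** *If $\varphi$ is satisfiable, some deterministic policy makes $\boldsymbol u$ constant. If $\varphi$ is unsatisfiable, then under every deterministic policy two independent copies $\boldsymbol u,\boldsymbol u'$ differ in at least $k+1$ positions with probability $1-o(1)$.*

**Proof.** Given a satisfying assignment $w$, choose $Q=P^w_\rho$, $W=w+U_\xi^k$ and $u=E_j(w)$. This proves the first claim.

Now let $\varphi$ be unsatisfiable. Condition on $\boldsymbol u'$ and fix a set $J$ of $k$ indices. Let $w$ be the unique assignment with $E_j(w)=u'_j$ for all $j\in J$. It does not depend on the moves that generate $\boldsymbol u$.

Suppose that the coset $W$ chosen in those moves passes, and that $u_j=u_j'$ for all $j\in J$. Take any $\tilde w\in W$. Since $U_\xi$ is a $\mathbb B$-subspace, we have $E_j(\tilde w-w)\in U_\xi$ for $j\in J$. Inverting the Vandermonde matrix gives $\tilde w-w\in U_\xi^k$. Hence $w\in W$, so $w$ passes. By Lemma 5, this has probability at most $(q+1)t/|\mathbb F|$.

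The probability that $W$ fails and the two vectors agree on $J$ is at most $1/|\Sigma|$. A union bound over $J$ shows that they agree in $k$ or more positions with probability at most

$$4^k\Big(\frac{(q+1)t}{|\mathbb F|}+\frac1{|\Sigma|}\Big)=o(1).\qquad\square$$

It remains to turn disagreement into variance.

**Lemma 7.** *Suppose that a map $\psi:\Sigma\to\mathbb Q^{d_0}$ and rational numbers $R,\Delta>0$ are computable in time polynomial in $n$, and that*

$$\|\psi(u)\|^2=R,\qquad\|\psi(u)-\psi(u')\|^2\ge\Delta R\quad\text{for }u\ne u'. \tag{10}$$

*Then one can construct, in time $2^{n/k+o(n)}$, an ergodic MDP with two actions per state and rewards depending only on the state, such that*

$$d\le2kd_0,\qquad m\ge2^{n/k},\qquad N=2^{n/k+o(n)}.$$

*For large $n$, any $(1+\Delta/(8k))$-optimal policy of this MDP allows one to decide $\varphi$ in further time $2^{n/k+o(n)}$.*

**Proof.** Use $2k$ blocks of $d_0$ coordinates. The reward of the output state $(j,u)$ is $\psi(u)$ in block $j$ and zero elsewhere. All other states receive the reward of one fixed output state. Every reward has squared norm $R$.

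For a deterministic policy, let $V$ be the variance of the reward at the output of one cycle. The blocks are orthogonal, and

$$\|\mathbb E\psi(u_j)\|^2=R-\tfrac12\mathbb E\|\psi(u_j)-\psi(u'_j)\|^2.$$

Hence

$$\frac VR=1-\frac1{2k}+\frac1{8k^2R}\sum_{j=1}^{2k}\mathbb E\|\psi(u_j)-\psi(u_j')\|^2. \tag{11}$$

By Lemma 6, some policy has $V/R=1-1/(2k)$ if $\varphi$ is satisfiable. If $\varphi$ is unsatisfiable, every deterministic policy has

$$\frac VR\ge1-\frac1{2k}+(1-o(1))\frac{(k+1)\Delta}{8k^2}. \tag{12}$$

We now close the cycle. Let $\zeta=\Delta/n^2$, and note that (10) forces $\Delta\le4$. An output state returns to the root with probability $\zeta$ and otherwise stays where it is. The root makes move 1 with probability $1-\zeta$, and otherwise jumps to a uniformly chosen state other than itself. Under any policy, every state leads to the root, the root leads to every state, and the output states have self-loops. The chain is therefore ergodic.

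Between visits to the root, the chain takes $O(n)$ steps and then stays in one output state for a geometric time of mean $1/\zeta$. The law of that state is within total variation distance $\zeta$ of the law of $(j,u_j)$. By the renewal reward theorem, the stationary distribution is within $O(n\zeta)$ of the latter law. Since all rewards have squared norm $R$,

$$|\eta_\sigma-V|=O(n\zeta R)=o(\Delta R).$$

Consequently, if $\varphi$ is satisfiable, every $(1+\Delta/(8k))$-optimal policy has

$$\frac VR\le1-\frac1{2k}+\frac{\Delta}{8k}+o(\Delta). \tag{13}$$

The right sides of (12) and (13) differ by $(1-o(1))\Delta/(8k^2)$. Given the policy, a traversal of the cycle computes $V$ to the polynomially many digits needed to separate them, in time $2^{n/k+o(n)}$. The sets $U_\xi$ and their cosets are obtained by linear algebra over $\mathbb F_2$. The stated size and construction time follow from the count of states and transitions. □

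### 3.5. Optimality of the running time

**Theorem 3.** *Consider algorithms that return a $(1+\varepsilon)$-optimal policy. The following hold even for ergodic MDPs with two actions per state and rewards depending only on the state.*

*(a) Assume SETH. For every $\varepsilon\le1/8$ and $\delta>0$, no algorithm runs in time $O(N^{\lfloor1/(4\varepsilon)\rfloor-\delta})$, even for categorical rewards.*

*(b) Assume ETH. There are constants $c,\kappa_0>0$ with the following property. Whenever $D\in(0,\infty]$ and $\kappa(D,\varepsilon)\ge\kappa_0$, no algorithm runs in time $O(N^{c\kappa(D,\varepsilon)})$ on the instances with $d\le D\ln m$.*

*(c) Assume ETH. There is $c>0$ such that, for every sufficiently large fixed $d$, no algorithm taking $\varepsilon$ as input runs in time $O((N/\varepsilon)^{cd})$ on the instances of dimension at most $d$.*

**Proof.** (a) Let $k=\lfloor1/(4\varepsilon)\rfloor\ge2$, and let $\psi$ map the labels to distinct standard unit vectors. Then $R=1$, $\Delta=2$ and $\Delta/(8k)\ge\varepsilon$. By Lemma 7, such an algorithm decides $\varphi$ in time

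$$2^{n/k+o(n)}+2^{(1-\delta/k)n+o(n)}.$$

Both exponents are below 1 and independent of $q$ and $C$. By sparsification, this contradicts SETH.

For (b) and (c), we place bit strings on the unit circle. Read a $b$-bit string as a number $\tau\in[0,1)$ and map it to the rational point

$$\omega(\tau):=\Big(\frac{1-\tau^2}{1+\tau^2},\ \frac{2\tau}{1+\tau^2}\Big).$$

For distinct strings,

$$\|\omega(\tau)-\omega(\tau')\|^2=\frac{4(\tau-\tau')^2}{(1+\tau^2)(1+\tau'^2)}\ge4^{-b}. \tag{14}$$

(b) By Justesen (1972), with padding, there are an integer $c_0$ and a rational $\delta_0>0$ with the following property. For every $n_1$, strings of $n_1$ bits can be encoded in polynomial time into $c_0n_1$ bits so that distinct codewords differ in at least $\delta_0c_0n_1$ places. Put

$$c_1=\min\Big\{\frac{\delta_0}{64},\frac1{24c_0\ln4}\Big\},\qquad k=\lfloor c_1(\kappa-1)\rfloor,\qquad b=\max\Big\{1,\Big\lceil\frac{12c_0k}D\Big\rceil\Big\}.$$

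For large $\kappa_0$ we have $k\ge\max\{2,c_1\kappa/2\}$.

Encode each label, which has $n_1=n/k$ bits. Cut the codeword into $\ell=\lceil c_0n_1/b\rceil$ groups of $b$ bits, padding the last group, and apply $\omega$ to each group. This defines $\psi$ with $d_0=2\ell$ and $R=\ell$. For large $n$ we have $\ell\le2c_0n_1/b$, so distinct labels differ in at least $\delta_0\ell/2$ groups. By (14), condition (10) holds with $\Delta=\delta_04^{-b}/2$.

The dimension satisfies

$$d\le4k\ell\le8kc_0n_1/b\le\tfrac23Dn_1\le D\ln m.$$

Next we check the accuracy. For finite $D$, put $x=1/(D\varepsilon)$. The choice of $c_1$ gives $4^{12c_0k/D}\le\sqrt{1+x}$. Using $\ln(1+x)\le x/\sqrt{1+x}$, we obtain

$$k\,4^{b}\le4c_1D\ln(1+x)\sqrt{1+x}\le4c_1/\varepsilon.$$

The bound $k4^b\le4c_1/\varepsilon$ also holds for $D=\infty$, where $b=1$. Hence

$$\frac{\Delta}{8k}=\frac{\delta_0}{16k4^b}\ge\varepsilon.$$

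By Lemma 7 with $q=3$, an algorithm with running time $O(N^{c\kappa})$ decides $\varphi$ in time $2^{n/k+o(n)}+2^{(2c/c_1)n+o(n)}$. Choose $\kappa_0$ large and $c$ small, so that both exponents are below $s_0/2$. Sparsification with $\gamma=s_0/4$ then contradicts ETH.

(c) Let $k=\lfloor d/4\rfloor$, so that $d\le5k$ for $d\ge12$. Apply $\omega$ to the whole label. Then $d_0=2$, $R=1$ and $\Delta=4^{-n/k}$. With $\varepsilon=\Delta/(8k)$ we have $N/\varepsilon=2^{3n/k+o(n)}$. The algorithm would decide $\varphi$ in time $2^{n/k+o(n)}+2^{15cn+o(n)}$. For large $d$ and small $c$, this contradicts ETH as in (b). □

For fixed $\varepsilon$, define the *optimal exponent* of a class of instances as the infimum of all $a$ for which a $(1+\varepsilon)$-optimal policy can be computed in time $O(N^a)$.

**Corollary 1.** *Under ETH, the optimal exponent for finite ergodic MDPs with $d\le D\ln m$ is $\Theta(\kappa(D,\varepsilon))$, uniformly in $D\in(0,\infty]$ and $\varepsilon\in(0,1]$. Under SETH, the optimal exponent for categorical rewards is $1/(4\varepsilon)+O(1)$.*

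**Proof.** Theorems 1 and 2 give the upper bounds. Theorem 3 gives the lower bounds when $\kappa\ge\kappa_0$ and when $\varepsilon\le1/8$, respectively. In the remaining cases it suffices that the exponent is at least 1, since an action must be written for every state. □

**Remark 2.** The hardness in Theorem 3(a) and (b) does not come from long recurrence times. There $\Delta$ is constant, so under every policy the root is reached from any state in expected time $O(\log^2N)$.

## 4. Numerical example

We illustrate the search step on an example that can be checked by hand. There are three states, and all transition probabilities equal $1/3$. In state $i$, action $a_1$ pays the unit vector $e_i\in\mathbb R^3$ and action $a_2$ pays $2e_{i-1}$, with indices taken cyclically. To solve $\mathcal M(\lambda)$, each state picks its reward nearest to $\lambda$. Table 2 lists the policies up to cyclic symmetry.

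**Table 2.** Means and variances in the example.

| Policy | Mean | Variance |
|---|---|---|
| $[a_1,a_1,a_1]$ | $(1/3,1/3,1/3)$ | $2/3$ |
| $[a_1,a_2,a_1]$ | $(1,0,1/3)$ | $8/9$ |
| $[a_1,a_2,a_2]$ | $(1,2/3,0)$ | $14/9$ |
| $[a_2,a_2,a_2]$ | $(2/3,2/3,2/3)$ | $8/3$ |

The policy $[a_1,a_2,a_1]$ is the unique solution of $\mathcal M(\lambda)$ at its own mean. By Lemma 2 it is a local optimum, and policy iteration cannot leave it. Both $\lambda=e_1$ and $\lambda=2e_1$ lead to this policy. By symmetry, every start in $Y_1$ gives variance $8/9$, so $\hat v=8/9$.

With $\varepsilon=1/2$ and $k=2$, the candidates include $\lambda=(e_1+e_2)/2$. The costs of $(a_1,a_2)$ in the three states are then $(1/2,9/2)$, $(1/2,5/2)$ and $(3/2,5/2)$. Step 2 therefore finds the global optimum $[a_1,a_1,a_1]$.

## 5. Discussion and conclusion

In a finite ergodic MDP, a suitable start gives the pseudo variance iteration a global guarantee for rewards of any dimension. With the corrected stopping rule, it ends at a true local optimum within a factor $1+\varepsilon$ of the minimum. Under ETH, the exponent of the search is optimal up to a constant factor among all algorithms, over the whole range from logarithmic to unrestricted dimension. Under SETH, its leading constant is also optimal for categorical rewards.

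Two questions remain open. For general rewards, our bounds place the leading term of the optimal exponent between $1/(4\varepsilon)$ and $1/\varepsilon$ under SETH, and the exact constant is unknown. We also do not know whether an exact local optimum can be found in polynomial time when the dimension is part of the input.
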